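# Disentangling Deterministic Dynamics from Pixels: Sparsity Identifies Objects, Parameters and Local Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse world models rest on the hypothesis that, among all encodings of a video, the one with the fewest interactions consists of the true causal variables. Existing guarantees for this principle either observe the state directly or rely on stochastic transitions. We prove it for deterministic systems seen through an unknown smooth embedding. The result covers almost every system in which each object depends on its own present state and on at least one past state or varying parameter. No smooth lossless encoding of the frames, in any dimension, has fewer edges than the true one. A graphical criterion is necessary and sufficient for every sparsest encoding to recover objects and parameters up to permutation and element-wise diffeomorphism. For analytic encodings we describe all minimisers, even when the graph depends on the state in an unknown way. In particular, a single passively observed system with inertia can be identified without noise, interventions or changes of environment. For first-order systems with fixed parameters, the principle fails on an open set.

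**Keywords:** causal representation learning, mechanism sparsity, deterministic dynamics, generic identifiability

## 1 Introduction

Learnt world models predict video well, but their latent coordinates rarely correspond to anything in the scene. A long-standing proposal is that the right variables are those that interact sparsely (Bengio, 2017; Schölkopf et al., 2021). Two theories support it. Lachapelle et al. (2026) recover latent states from nonlinear observations by minimising the number of edges in a transition model. They need stochastic transitions with conditionally independent components. Baumgartner et al. (2026) recover the parameters of deterministic systems, and show that state-dependent graphs help. They need the state to be given, already divided into its true components. Neither covers a deterministic physical system of which only images are seen.

There is reason to expect failure in that case. A deterministic map can often be made linear and diagonal by a change of coordinates, which erases its causal graph. We show that inertia, or one varying parameter that reaches every object, removes this freedom. An encoder acts on each frame separately. A generic mechanism that combines two frames, or a frame and a parameter, cannot be simplified by changing coordinates in each of them separately.

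Our contributions are:

- A proof that, for almost every such system, the true variables minimise the edge count at almost every transition, among smooth lossless encodings of any dimension.
- A necessary and sufficient graphical criterion for identifying objects and parameters jointly, with an extension to local graphs on an unknown partition. No sufficient variability or independence assumption is made.
- A consistent estimator, an explicit identifiability condition for conservative mechanics, and examples showing that the main hypotheses cannot be dropped.

## 2 Identifiability of Latent States and Parameters

### 2.1 Problem Setting

There are $d$ objects. Object $a$ has a state $x_a$ in a connected open set $X_a\subseteq\mathbb R^m$, and $m=1$ gives scalar causal variables. Put $X=\prod_aX_a$ and $n=md$. The parameter $\theta$ lies in an open box $\Theta\subseteq\mathbb R^k$, and $k=0$ describes one fixed system. The dynamics and the observed frames are

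$$x_{t+1}=f(x_t,\dots,x_{t-L+1},\theta),\qquad y_t=g(x_t),$$

where $g$ is an unknown smooth embedding. Smooth means $C^\infty$.

Write the input of a transition as $z=(x^0,\dots,x^{L-1},\theta)\in\mathbb R^N$ and its output as $x'=f(z)$. The input splits into *groups*, one for each lag and one for $\theta$. Its *nodes* are the objects $a^s$ at each lag $s$ and the coordinates $\theta_j$. A causal graph has edges from input nodes to objects, with parents $\mathrm{Pa}$ and children $\mathrm{Ch}$.

The distribution $\mu$ of $z$ is absolutely continuous and otherwise arbitrary. It is carried by finitely many disjoint open *regimes* $R_l$, each of positive probability. Regime $l$ has graph $\mathcal G_l$. The learner knows neither the regimes nor the graphs.

**Assumption 1 (Mechanisms Combine Two Groups).** On each regime, $f$ has one of the following forms. The *laws* $\phi$ are smooth maps from Euclidean spaces to $\mathbb R^m$.

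(a) *Structural form.* $f_a(z)=\sum_{S\in\mathcal H_a}\phi_{a,S}(z_S)$. Each $S$ is a set of nodes that meets at least two groups. The union of $\mathcal H_a$ is $\mathrm{Pa}(a)$, and it contains $a^0$.

(b) *Newtonian form.* Here $L=2$ and $k=0$. For masses $M_a>0$ and an undirected graph,

$$f_a(z)=2x_a^0-x_a^1+\frac1{M_a}\Big[\phi_a(x_a^0,x_a^1)+\sum_{b\sim a}\phi_{ab}(x_a^0-x_b^0,\;x_a^1-x_b^1)\Big].$$

There is one free law per edge, with $\phi_{ba}(r)=-\phi_{ab}(-r)$. The parents of $a$ are its closed neighbourhood $\mathrm{Nb}(a)$ at both lags.

The main case is (a) with $\mathcal H_a=\{\mathrm{Pa}(a)\}$. Then $f_a$ is an arbitrary function of its parents, which include $a^0$ and some past state or parameter. Smaller sets $S$ give additive interactions, and (b) imposes Newton's third law.

A *class* consists of all maps obtained by varying the laws in a fixed form. It is *inertial* if $a^0,a^1\in\mathrm{Pa}(a)$ for every $a$. Lemma 3 attaches to each class a non-zero polynomial in the derivatives of the laws up to some order $r$. We write $\Delta(z)$ for its value at $z$. The polynomial does not depend on $g$, $\mu$ or the learner. For inertial classes one can take $r=4\max(n,k)$.

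**Assumption 2 (Non-degeneracy).** On each regime, $\Delta(z)\ne0$ almost everywhere.

**Proposition 1 (Almost Every System Is Non-degenerate).** *Assumption 2 holds:*

1. *after adding Lebesgue-almost any polynomials of degree at most $r$ to any given laws;*
2. *almost surely, if the components of the laws are independent Gaussian processes with squared-exponential kernels;*
3. *on an open dense set of laws in the $C^\infty$ topology, if the regimes are bounded.*

The first statement is prevalence, the sense of "almost every" used for delay embeddings by Sauer et al. (1991).

The learner encodes each frame into $\hat d$ *slots* in $\mathbb R^m$, and assigns each system a code in $\mathbb R^{\hat k}$. Composing its frame encoder with $g$ gives a map $v$ on states.

**Definition 1 (Models).** A *model* consists of smooth injective immersions $v:X\to(\mathbb R^m)^{\hat d}$ and $w:\Theta\to\mathbb R^{\hat k}$, and a transition map $\hat f$. Put $u(z)=(v(x^0),\dots,v(x^{L-1}),w(\theta))$. We require $\hat f$ to be smooth near $u(z)$ for $\mu$-almost every $z$. The non-zero blocks of $D\hat f(u(z))$ define the learnt graph $\hat{\mathcal G}(z)$. The model is:

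- *exact* if $\hat f(u(z))=v(f(z))$ for $\mu$-almost every $z$;
- *sparsest* if it is exact and minimises $\mathcal L=\mathbb E\|\hat{\mathcal G}(z)\|_0+\hat d+\hat k$ among exact models, where $\|\cdot\|_0$ counts edges;
- *disentangled* if $\hat d=d$, $\hat k=k$ and, after relabelling, each $v_a$ is a diffeomorphism of $x_a$ alone and each $w_j$ is one of $\theta_j$ alone.

The condition on $v$ holds whenever a smooth decoder reconstructs the frames. The *true model* is $(\mathrm{id},\mathrm{id},f)$. Appendix D discusses the requirement that $w$ depend only on $\theta$, which is void when $k=0$.

### 2.2 Graphical Criterion

For objects $a,b$ and parameters $\theta_j,\theta_{j'}$, define

$$b\preceq a\iff \mathrm{Pa}_l(b)\subseteq\mathrm{Pa}_l(a)\ \text{ and }\ \mathrm{Ch}_l(a^s)\subseteq\mathrm{Ch}_l(b^s)\quad\text{for all }l,s,$$

$$j'\preceq j\iff \mathrm{Ch}_l(\theta_j)\subseteq\mathrm{Ch}_l(\theta_{j'})\quad\text{for all }l.$$

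When $b\preceq a$, object $b$ can be mixed into the slot of $a$ without creating an edge. The *graphical criterion* is

$$b\preceq a\ \Rightarrow\ b=a,\qquad\qquad j'\preceq j\ \Rightarrow\ j'=j.\tag{1}$$

Its second half is the intersection criterion of Baumgartner et al. (2026).

**Theorem 1 (Disentanglement from Observations Alone).** *Let Assumptions 1 and 2 hold with a single regime. Suppose that each of $x',x^0,\dots,x^{L-1}$ has full support in $X$, and that $\theta$ has full support in $\Theta$. Then the true model is sparsest. Every sparsest model is disentangled if and only if (1) holds. In that case the learnt graph equals the true graph almost everywhere, after relabelling.*

For a Newtonian network, (1) says that no two objects have the same closed neighbourhood. For a first-order ring $x_a'=f_a(x_a,x_{a-1},\theta)$ with $d\ge3$, it says that one unobserved scalar parameter suffices to identify all $d$ objects.

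The idea of the proof is as follows. A missing learnt edge gives an identity

$$A(f(z))^\top Df(z)\,Y(z)=0,\tag{2}$$

where $A$ and $Y$ come from the encoder and $Y$ involves only one group. Arguments based on sufficient variability vary $Df$ while the coefficients of such an identity stay fixed. That is not possible in general here, because moving $z$ also moves $f(z)$. We vary the laws instead. A law that combines two groups turns out to have more freedom than $A$ and $Y$ can cancel. So (2) generically holds only term by term, and a slot that carries any part of an object must read all of that object's parents.

### 2.3 State-Dependent Local Causal Graphs

Now allow any number of regimes. Call the criterion *witnessed everywhere* if both of the following hold.

- For all $a\ne b$ and every non-empty open $O\subseteq X$, some regime $R_l$ has a positive-probability set of transitions for which either $x'\in O$ and $\mathrm{Pa}_l(b)\not\subseteq\mathrm{Pa}_l(a)$, or $x^s\in O$ and $\mathrm{Ch}_l(a^s)\not\subseteq\mathrm{Ch}_l(b^s)$ for some $s$.
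- For all $j\ne j'$ and every non-empty open $O\subseteq\Theta$, some regime with $\mathrm{Ch}_l(\theta_j)\not\subseteq\mathrm{Ch}_l(\theta_{j'})$ has $\theta\in O$ with positive probability.

**Theorem 2 (Local Graphs).** *Let Assumptions 1 and 2 hold.*

1. *Every exact model satisfies $\|\hat{\mathcal G}(z)\|_0\ge\|\mathcal G_l\|_0$ for $\mu$-almost every $z\in R_l$. Hence the true model is sparsest.*
2. *An exact model with real-analytic $v,w$ is sparsest if and only if $\hat d=d$, $\hat k=k$ and, after relabelling, each $v_a$ depends only on $\{x_b:b\preceq a\}$ and each $w_j$ only on $\{\theta_{j'}:j'\preceq j\}$. Its graph then equals $\mathcal G_l$ almost everywhere on $R_l$. All such sparsest models are disentangled if and only if (1) holds.*
3. *If the criterion is witnessed everywhere, every sparsest model is disentangled, analytic or not.*

Part 2 applies, for example, to analytic renderings and encoders with tanh or GELU activations. It needs no support condition, and $f$ and $\hat f$ may jump between regimes. Object sizes need not be known either. With $m=1$, coordinates that have the same parents and children form blocks, and part 2 recovers these blocks whenever different blocks are unrelated by $\preceq$.

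Part 3 covers contact dynamics. Suppose that the classes are inertial, $\mu$ has full support, and the regime depends only on the present state. Then the first witnessing condition holds as soon as each pair of objects is sometimes out of contact.

## 3 Learning from Finite Data

The cost $\mathcal L$ is an idealised form of the penalties used by sparse transformers (Lei et al., 2025). Given independent transitions $z_1,\dots,z_T\sim\mu$, consider

$$\frac1T\sum_i\big\|\hat f(u(z_i))-v(f(z_i))\big\|^2+\lambda_T\Big(\frac1T\sum_i\|\hat{\mathcal G}(z_i)\|_0+\hat d+\hat k\Big).\tag{3}$$

This involves only learnt codes, since $v(f(z_i))$ encodes the next frame.

**Proposition 2 (Consistency).** *Let $\mathfrak M$ be a compact metric space of models that contains a sparsest one. Suppose that $\hat d,\hat k$ are locally constant on $\mathfrak M$, each $\hat f$ is smooth everywhere, and $v,w,\hat f,D\hat f$ are jointly continuous in the model and the point. If $0<\lambda_T\to0$, then almost surely every limit point of minimisers of (3) over $\mathfrak M$ is sparsest.*

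The number of objects, the number of parameters and the edge budget therefore need not be supplied.

## 4 Examples

**Conservative mechanics.** Frictionless forces read a single frame, so they fall outside the generic classes above. They admit a separate result with an explicit hypothesis. On $X=\mathbb R^n$, let

$$x'=2x^0-x^1-M^{-1}\nabla V(x^0),\qquad V(x)=\sum_aV_a(x_a)+\sum_{a\sim b}V_{ab}(x_a-x_b),\tag{4}$$

with mass matrix $M$ and analytic potentials, one for each object and each edge. Let $H(x)$ list the upper-triangular entries of all the Hessians $\nabla^2V_a(x_a)$ and $\nabla^2V_{ab}(x_a-x_b)$.

**Theorem 3 (Conservative Systems).** *Suppose that no non-zero polynomial of degree at most $n$ vanishes identically on $H(x)$. If $m=1$, it is enough to exclude multilinear polynomials. Then every exact model of (4) with $d$ slots and analytic $v$ has at least $\sum_a(|\mathrm{Nb}(a)|+1)$ edges almost everywhere, and the true model attains this. If no closed neighbourhood contains another, every such model attaining it is disentangled. The hypothesis on $H$ holds for almost all polynomial potentials of any sufficiently large degree.*

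**A ring of pendulums.** Take a ring of $d\ge4$ objects with $V_a=-\cos x_a$ and $V_{ab}(r)=r^2/2+r^4/12$. The entries of $H$ are $\cos x_a$ and $1+r_a^2$, where $r_a=x_a-x_{a+1}$.

The products $\prod_{a\in S}\cos x_a$ are linearly independent over the polynomials. A multilinear relation would therefore give a non-zero multilinear polynomial in the $r_a^2$ that vanishes when $\sum_ar_a=0$. Being even in each variable, it would vanish whenever $\sum_a\pm r_a=0$. For generic $r_2,\dots,r_d$ it would then have $2^{d-1}$ roots in $r_1$, although its degree in $r_1$ is at most two. So Theorem 3 applies, and sparsity recovers each pendulum.

**Degenerate systems.** If $m=1$ and $x'=Kx^0-x^1$ with $K$ symmetric, the normal modes need at most $2d$ edges, whatever the graph of $K$. Assumption 2 cannot be dropped.

**First-order systems with fixed parameters.** Let $m=L=1$, $k=0$ and $X=(-1,1)^d$. Take any graph with all self-loops. Let $f$ be any smooth map with this graph that is $C^1$-close to a diagonal linear map with distinct eigenvalues in $(1/4,1/2)$.

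Then $f$ is an injective contraction. No eigenvalue at its fixed point is a product of two or more eigenvalues. By Sternberg (1957), such a contraction is smoothly conjugate near the fixed point to its linear part, so $v\circ f=\Gamma v$ there with $\Gamma$ diagonal. The formula $v=\Gamma^{-t}\,v\circ f^t$ extends $v$ to an injective immersion on $X$. This model has only $d$ edges.

Without the second group in Assumption 1, identification thus fails on an open set of systems. A second-order system becomes first-order when two frames are encoded jointly, so it matters that frames are encoded separately.

## 5 Related Works

**Mechanism sparsity.** We adopt the deterministic setting and the use of local graphs for identifiability from Baumgartner et al. (2026). Local graphs themselves appear in Pitis et al. (2020) and Lei et al. (2025). Counting edges through a matching, and describing the remaining entanglement by inclusions of parent and child sets, are ideas of Lachapelle et al. (2026). The new ingredient is Lemma 3, which supplies the absence of cancellations that these works obtain from variability assumptions. Other temporal results use independent noise or interventions (Yao et al., 2022; Lippe et al., 2022).

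**Deterministic latent dynamics.** Ahuja et al. (2022) identify states up to the equivariances of known mechanisms. Zhang and Xie (2024) treat higher-order systems with controlled inputs and a prescribed canonical form. Y. Wang et al. (2026) and W. Wang et al. (2026) use per-frame encoders to identify the coefficients of prescribed equations. Champion et al. (2019) learn coordinates and sparse equations together, without a guarantee. Trenta et al. (2026) obtain guarantees for equation discovery after a separate method has disentangled the state.

**Sparse renderings.** Zheng et al. (2022), Brady et al. (2023) and Matthes et al. (2025) place structure on $g$, which is arbitrary here. Zheng et al. (2026) show that cancellations with constant coefficients are non-generic, which suffices once the latents are known up to a linear map. In (2) the coefficients are unknown functions.

**Geometry and physics.** Martínez et al. (1993) characterise the second-order differential equations that can be completely decoupled. Cotler et al. (2019) ask the analogous question of when a quantum Hamiltonian determines its subsystems.

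**Techniques.** Counting Taylor coefficients to exclude superpositions goes back to Hilbert's thirteenth problem. Testing algebraic relations with field derivations is standard in transcendence theory (Ax, 1971). Lemma 2 is a case of a standard fact about characteristic varieties (Björk, 1979), and we include a proof.

## 6 Conclusion

For almost every deterministic system with inertia, or with varying parameters that reach every object, the true causal variables give a sparsest description of the observations. A graphical criterion decides whether that description is unique. The objects, their parameters and their local interactions can then be identified together.

**Limitations and future work.** We do not write $\Delta$ explicitly, and we bound its order only for inertial classes. Particular systems, notably linear ones, can be exceptional. The order $L$ is known and the rendering is injective, which excludes full occlusion. The results concern exact edge counts and global minimisers. Rates of convergence and guarantees for $\ell_1$ relaxations remain open.

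## Appendix A. Useful Definitions

**Definition 2 (Flatness).** A smooth function is *flat* at a point if its Taylor series there is zero.

**Definition 3 (Fields along a Group).** A vector field on the input space is *along group $s$* if its components outside group $s$ vanish and it depends only on the coordinates of group $s$.

**Definition 4 (Matchings).** A *matching at $x$* is an injection $\sigma$ from objects to slots with $\partial v_{\sigma(a)}/\partial x_a(x)\ne0$ for all $a$. An *input matching at $z$* is an injection $\tau$ from true to learnt input nodes with $\partial u_{\tau(j)}/\partial z_j(z)\ne0$ for all $j$.

Matchings exist by Hall's theorem: the columns of $Dv$ belonging to $q$ objects have rank $mq$, so they meet at least $q$ slots. The same argument applies to $Dw$.

**Definition 5 (Parent Spaces).** At $z\in R_l$, let $P_a$ be the space of covectors supported on $\mathrm{Pa}_l(a)$. Let $\hat P_i$ be the span of the rows of $Du_j(z)$ over the learnt parents $j$ of slot $i$. Both spaces are direct sums of their parts in the different groups.

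## Appendix B. Formal Proofs

### B.1 A Common Form for the Mechanisms

Every class in Assumption 1 can be written as

$$f(z)=\Lambda z+\sum_\kappa E_\kappa\,\phi_\kappa(\Pi_\kappa z),$$

with fixed real matrices $\Lambda,E_\kappa,\Pi_\kappa$ and free laws $\phi_\kappa$. We use three properties.

- **(C1)** Some choice of linear laws makes $D_{x^0}f$ invertible. In an inertial class, some choice makes both $D_{x^0}f$ and $D_{x^1}f$ invertible.
- **(C2)** Each row of $\Pi_\kappa$ is non-zero and involves one group. At least two groups occur among the rows.
- **(C3)** Let $A\in\mathbb R^n$ and $Y\in\mathbb R^N$. If $A_a\ne0$ and $Y_j\ne0$ for an edge $j\to a$, then some $\kappa$ has $A^\top E_\kappa\ne0$ and $\Pi_\kappa Y\ne0$.

Only (C3) for the Newtonian form needs an argument. Let $j=b^s$. If $Y_{a^s}\ne0$, take the law $\phi_a$. Otherwise, if $A_b\ne0$, take $\phi_b$. In the remaining case take $\phi_{ab}$. For this law $A^\top E_\kappa=\pm A_a^\top/M_a$, and $\Pi_\kappa Y$ has the component $\pm Y_{b^s}$.

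### B.2 Supporting Lemmas

**Lemma 1 (Flat Zeros).** *A smooth function on an open subset of $\mathbb R^N$ is flat at almost every one of its zeros.*

*Proof.* At a zero that is not flat, the function or one of its derivatives vanishes with non-zero gradient. Such points lie on countably many hypersurfaces. ∎

For the next lemma, let $F$ be a field of characteristic zero and $K$ the fraction field of $F[[z]]$. Let $\mathcal D$ be the ring of differential operators in $z$ with coefficients in $K$, and $\mathcal D_j$ the operators of order at most $j$. Principal symbols, written $\operatorname{sym}$, identify the associated graded ring with the polynomial ring $K[\eta_1,\dots,\eta_N]$.

**Lemma 2 (Common Annihilator).** *Let $W_1,\dots,W_q\in\mathcal D$ have order one. Some $Q\in\bigcap_i\mathcal DW_i$ has principal symbol equal to a power of $\prod_i\operatorname{sym}W_i$.*

*Proof.* Let $\mathcal M=\bigoplus_i\mathcal D/\mathcal DW_i$, and let $\mathcal M_j$ be the image of $\bigoplus_i\mathcal D_j$. Put $W=W_1\cdots W_q$. Symbols commute, so for $S\in\mathcal D_j$ and each $i$ we have $WS\in\mathcal DW_i+\mathcal D_{j+q-1}$. Thus $W\mathcal M_j\subseteq\mathcal M_{j+q-1}$.

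Let $\mathbf 1=(1,\dots,1)$ and $\mathcal N_j=\mathcal D\mathbf 1\cap\mathcal M_j$. The graded module $\bigoplus_j\mathcal N_j/\mathcal N_{j-1}$ embeds in $\bigoplus_j\mathcal M_j/\mathcal M_{j-1}$, which is finitely generated over $K[\eta]$. By Hilbert's basis theorem, it is generated by the classes of finitely many elements $S_\iota\mathbf 1$. Let $h$ bound the orders of the $S_\iota$. Induction on $j$ gives $\mathcal N_j\subseteq\mathcal D_{j+h}\mathbf 1$. Therefore

$$W^{h+1}\mathbf 1\in\mathcal N_{(h+1)(q-1)}\subseteq\mathcal D_{(h+1)q-1}\mathbf 1.$$

So $W^{h+1}\mathbf 1=S\mathbf 1$ for some $S$ of lower order than $W^{h+1}$. Take $Q=W^{h+1}-S$. ∎

**Lemma 3 (No Cancellation).** *Each class has a non-zero polynomial $\Delta$ in finitely many derivatives of the laws, such that the following hold wherever $\Delta(z)\ne0$.*

1. *$D_{x^0}f(z)$ is invertible.*
2. *Let $A$ be a smooth $\mathbb R^n$-valued function near $f(z)$, and $Y$ a smooth field along one group near $z$. If $A(f)^\top Df\,Y$ is flat at $z$, then for each $\kappa$ either $A(f(z))^\top E_\kappa=0$ or $\Pi_\kappa Y(z)=0$.*

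*For inertial classes, derivatives of order at most $4\max(n,k)$ suffice.*

*Proof.* Translate so that $z=0$ and $f(0)=0$. Let $c$ denote the Taylor coefficients of positive degree of the laws. Fix a group $s$ and an index $\kappa$. It suffices to find a polynomial for this pair. We then multiply these polynomials together, and by $\det D_{x^0}f(0)$, which is non-zero by (C1). Steps 1 and 2 treat all classes. Step 3 is an independent proof for inertial classes, and gives the order.

**Step 1: the formal statement.** Regard $c$ as indeterminates, and let $\Phi\in\mathbb R[c][[z]]^n$ be the resulting series for $f$. Let $F\supseteq\mathbb R(c)$ be any field. Let $A\in F[[x']]^n$, and let $Y$ be a formal field along group $s$ with coefficients in $F$. We claim that

$$A(\Phi)^\top D\Phi\,Y=0\tag{5}$$

implies $A(\Phi)^\top E_\kappa=0$ or $\Pi_\kappa Y=0$. Suppose not, and pick $e\in\mathbb R^m$ with $A(\Phi)^\top E_\kappa e\ne0$.

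We construct two vector fields over $K$. By (C2), $\Pi_\kappa$ involves some coordinate outside group $s$. Let $Z_1$ be the partial derivative in that coordinate. It annihilates every series in the coordinates of group $s$. Likewise, $\Pi_\kappa$ involves some coordinate $\zeta$ outside the lag-0 group. By (C1), we can define

$$Z_2=\partial_\zeta-\big((D_{x^0}\Phi)^{-1}\partial_\zeta\Phi\big)\cdot\nabla_{x^0}.$$

Then $Z_2\Phi=0$, so $Z_2$ annihilates every series in $\Phi$. By (C2), $\Pi_\kappa Z_1$ and $\Pi_\kappa Z_2$ are non-zero, and so is $\Pi_\kappa Y$ by supposition. Choose a real vector $\xi$ outside three proper subspaces, so that the linear form $t=\xi^\top\Pi_\kappa z$ has non-zero derivatives $Z_1t$, $Z_2t$ and $Yt$.

Fix an integer $p\ge1$. Define an $\mathbb R$-derivation $\delta$ of $\mathbb R(c)$ by sending the coefficients of $\phi_\kappa$ to those of the polynomial $e\,(\xi^\top\cdot)^p$, and all other coefficients to zero. In characteristic zero, derivations extend to any field extension (Lang, 2002, Ch. VIII). Extend $\delta$ to $F$ and let it act on series coefficient by coefficient. It commutes with partial derivatives, and

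$$\delta\Phi=E_\kappa e\,t^p,\qquad \delta\big(A(\Phi)\big)=(\delta A)(\Phi)+DA(\Phi)\,\delta\Phi.$$

Applying $\delta$ to (5) gives

$$(p\,b_1+b_0)\,t^p=-(\delta A)(\Phi)^\top D\Phi\,Y-A(\Phi)^\top D\Phi\;\delta Y,\tag{6}$$

where

$$b_1=\big(A(\Phi)^\top E_\kappa e\big)\,\frac{Yt}{t}\ne0,\qquad b_0=\big(DA(\Phi)E_\kappa e\big)^\top D\Phi\,Y.$$

The right side of (6) is a finite sum $\sum_ig_i\psi_i$. The factors $g_i\in K$ are the non-zero entries of $D\Phi\,Y$ and $A(\Phi)^\top D\Phi$, and they do not depend on $p$. The series $\psi_i$ do depend on $p$. However, each is annihilated by a field $Z_{(i)}\in\{Z_1,Z_2\}$ that does not.

Hence the operator $W_i=g_i\circ Z_{(i)}\circ g_i^{-1}$ annihilates the $i$-th term for every $p$. Lemma 2 gives a single operator $Q$, of some order $\nu$, that annihilates the right side of (6) for every $p$. Its symbol at $dt$ is a product of powers of $Z_1t$ and $Z_2t$, so it is non-zero.

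By the Leibniz rule, $t^{-p}\,Q\big((p\,b_1+b_0)t^p\big)$ is a polynomial in $p$ over $K$. Its coefficient of $p^{\nu+1}$ is $b_1t^{-\nu}(\operatorname{sym}Q)(dt)\ne0$. Yet it vanishes at every positive integer. This contradiction proves the claim.

**Step 2: elimination.** Fix a column $\epsilon$ of $E_\kappa$ and a row $\pi$ of $\Pi_\kappa$. Give $A$ and $Y$ indeterminate coefficients $\mathsf a$ and $\mathsf y$. Let $I\subseteq\mathbb R[c,\mathsf a,\mathsf y]$ be the ideal generated by the coefficients of the series in (5), together with $A(0)^\top\epsilon-1$ and $\pi Y(0)-1$.

If $I\cap\mathbb R[c]=\{0\}$, then $I$ generates a proper ideal of $\mathbb R(c)[\mathsf a,\mathsf y]$. The quotient by a maximal ideal containing it is a field $F$ that contradicts Step 1. So $I$ contains a non-zero polynomial in $c$, which necessarily involves finitely many variables. Take the product of these polynomials over $\epsilon$ and $\pi$.

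Now suppose that smooth $A,Y$ violate statement 2 for $(s,\kappa)$. After rescaling by constants, their Taylor coefficients and those of the laws form a real zero of one of the ideals $I$. So the product vanishes, as required.

**Step 3: inertial classes.** Put $r=4\max(n,k)$, and let $\mathcal J$ be the space of coefficients $c$ of degree at most $r$. Choose a lag $s'\in\{0,1\}$ different from group $s$. When $D_{x^{s'}}f(0)$ is invertible, the map $\Psi$ that replaces $x^{s'}$ by $f(z)$ is a local diffeomorphism.

Take $p,q\in\mathbb R^N$ with $p$ zero on group $s'$ and $q$ zero on group $s$. Consider the surface

$$\gamma(\alpha,\beta)=\Psi^{-1}(\alpha p+\beta q).$$

On it, the coordinates of group $s$ depend only on $\alpha$, and $f$ depends only on $\beta$.

For the moment fix the linear laws given by (C1). As $p$ and $q$ vary, $\partial_\alpha\gamma(0)$ ranges over $\ker Df(0)$, and $\partial_\beta\gamma(0)$ ranges over the vectors that vanish on group $s$. These two subspaces span $\mathbb R^N$. By (C2), $\Pi_\kappa$ is non-zero on each of them and has rank at least two. So we can fix $p,q$ such that $\Pi_\kappa D\gamma(0)$ is injective. This injectivity and the invertibility of $D_{x^{s'}}f(0)$ then hold on a non-empty Zariski-open set $O\subseteq\mathcal J$.

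Suppose $c\in O$ and statement 2 fails. Restricting $A$ and $Y$ to the surface and truncating gives vector polynomials $\mathsf a(\beta)$ and $\mathsf y(\alpha)$ of degree less than $r$. They satisfy $\mathsf a(0)^\top E_\kappa\ne0$ and $\Pi_\kappa\mathsf y(0)\ne0$, and

$$\mathsf a(\beta)^\top Df(\gamma(\alpha,\beta))\,\mathsf y(\alpha)\ \text{ has no terms of degree less than } r.\tag{7}$$

These are $r(r+1)/2$ rational equations in $(c,\mathsf a,\mathsf y)$. The degree-$i$ part of (7) involves only coefficients $c$ of degree at most $i+1$. Adding a homogeneous polynomial $\psi$ of degree $i+1$ to $\phi_\kappa$ changes that part by

$$\mathsf a(0)^\top E_\kappa\;D\psi\big(\Pi_\kappa D\gamma(0)(\alpha,\beta)\big)\;\Pi_\kappa\mathsf y(0).$$

This can be any form of degree $i$ in $(\alpha,\beta)$, because differentiating in a non-zero direction and restricting to a plane are both surjective on homogeneous polynomials. The Jacobian of the equations with respect to $c$ is thus block triangular with surjective diagonal blocks.

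The solutions therefore form a semialgebraic manifold of codimension $r(r+1)/2$. But $(\mathsf a,\mathsf y)$ has at most $2\max(n,k)\,r=r^2/2$ coordinates. So this manifold has dimension less than $\dim\mathcal J$. Projection does not raise the dimension of a semialgebraic set, and Zariski closure preserves it (Bochnak et al., 1998, §2.8). Hence some non-zero polynomial vanishes on the projection to $\mathcal J$ and on $\mathcal J\setminus O$. ∎

**Lemma 4 (Parent Inclusion).** *For an exact model and $\mu$-almost every $z$, if $\partial v_i/\partial x_a(x')\ne0$ then $P_a\subseteq\hat P_i$.*

*Proof.* Consider the entries of $v\circ f-\hat f\circ u$, the entries of $D\hat f\circ u$ and the minors of $Du$. By Lemma 1, we may assume that each of these is flat at $z$ if it vanishes there. We may also assume that $\Delta(z)\ne0$ and that the model is exact at $z$.

Fix a group $s$. Let $U$ be the submatrix of $Du$ with the columns of group $s$ and the rows of those learnt parents of $i$ at $z$ that lie in group $s$. It depends only on the coordinates of group $s$. Let $U_1,\dots,U_\rho$ be a maximal set of rows that are independent at $z$.

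Take any $Y_0\in\ker U(z)$. Near $z$, let $Y$ be the orthogonal projection of $Y_0$ onto the common kernel of $U_1,\dots,U_\rho$. This is a smooth field along group $s$ with $Y(z)=Y_0$.

For any other row $\omega$ of $U$, the coefficients of $\omega\wedge U_1\wedge\dots\wedge U_\rho$ are minors that vanish at $z$, so they are flat there. Contracting with $Y$ gives $(\omega Y)\,U_1\wedge\dots\wedge U_\rho$. Hence $\omega Y$ is flat, and so is $UY$.

Up to a flat function, the chain rule gives

$$Dv_i(f)\,Df\,Y=\sum_j(\partial_j\hat f_i\circ u)\,(Du_j\,Y).$$

If $j$ is not a learnt parent of $i$, the first factor is flat. If it is, the second factor is flat or zero. So the left side is flat.

Choose a row $A^\top$ of $Dv_i$ with $A_a(x')\ne0$. Lemma 3 and (C3) show that $Y_0$ vanishes on the parents of $a$. Thus the group-$s$ part of $P_a$ annihilates $\ker U(z)$, and so lies in the row space of $U(z)$. ∎

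**Lemma 5 (Edge Counting).** *For an exact model and $\mu$-almost every $z\in R_l$, we have $\|\hat{\mathcal G}(z)\|_0\ge\|\mathcal G_l\|_0$. Suppose that equality holds, with $\hat d=d$ and $\hat k=k$. Then, for every matching $\sigma$ at $x'$ and every input matching $\tau$ at $z$:*

1. *the learnt parents of $\sigma(a)$ are exactly $\tau(\mathrm{Pa}_l(a))$;*
2. *$\partial v_{\sigma(a)}/\partial x_b(x')\ne0$ implies $\mathrm{Pa}_l(b)\subseteq\mathrm{Pa}_l(a)$;*
3. *$\partial u_{\tau(j)}/\partial z_{j'}(z)\ne0$ implies $\mathrm{Ch}_l(j)\subseteq\mathrm{Ch}_l(j')$.*

*Proof.* Lemma 4 gives $P_a\subseteq\hat P_{\sigma(a)}$. Within a group, all true and learnt nodes have the same dimension. So in each group, $\sigma(a)$ has at least as many learnt parents as $a$ has true parents. Summing proves the inequality.

Under equality all these counts agree, so $\hat P_{\sigma(a)}=P_a$. Statement 2 follows from $P_b\subseteq\hat P_{\sigma(a)}$.

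If $\tau(j)$ is a learnt parent of $\sigma(a)$, the rows of $Du_{\tau(j)}$ lie in $P_a$. So every $j'$ with $\partial u_{\tau(j)}/\partial z_{j'}\ne0$ is a parent of $a$. Taking $j'=j$ and comparing cardinalities gives statement 1. Applying the same observation to each $a\in\mathrm{Ch}_l(j)$ then gives statement 3. ∎

### B.3 Proof of Theorems 1 and 2

**Step 1: the minimum.** Since $v$ and $w$ are immersions, $\hat d\ge d$ and $\hat k\ge k$. The graph of the true model is contained in $\mathcal G_l$ on $R_l$. With Lemma 5, this proves Theorem 2(1). It also shows that an exact model is sparsest precisely when $\hat d=d$, $\hat k=k$ and equality holds almost everywhere in Lemma 5.

**Step 2: mixtures that cost nothing.** Suppose that an exact model has the dimensions and the dependence pattern described in Theorem 2(2). The relation $\preceq$ is reflexive and transitive. So the matrices with this block pattern form an algebra, which contains the inverse of each of its invertible elements.

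By Lemma 1, $D\hat f(u)=Dv(f)\,Df\,(Du)^{-1}$ holds $\mu$-almost everywhere. A non-zero block $(a,j)$ of this product requires an object $b\preceq a$ and a node $j'\in\mathrm{Pa}_l(b)$ with $\mathrm{Ch}_l(j')\subseteq\mathrm{Ch}_l(j)$. Then $j'\in\mathrm{Pa}_l(a)$, and so $j\in\mathrm{Pa}_l(a)$. The learnt graph is contained in $\mathcal G_l$, so the model is sparsest.

If (1) fails, take the linear shear $v_a=x_a+x_b$ with $b\preceq a$ and $b\ne a$, or the corresponding shear of parameters. Put $\hat f=v\circ f\circ u^{-1}$. This model is sparsest, has analytic $v,w$ and is not disentangled. So (1) is necessary in both theorems.

**Step 3: analytic models.** Let a sparsest model have analytic $v,w$. Each block of $Dv$ or $Dw$ is either identically zero or non-zero outside a null set. By Lemma 3(1), $f$ is a submersion almost everywhere on each regime. So $x'$, like each $x^s$ and $\theta$, avoids these null sets almost surely.

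One fixed permutation is therefore a matching at $x'$ and at every $x^s$, and one fixed permutation matches the parameters. Relabel so that both are the identity. Every regime has positive probability, so Lemma 5 shows that $\partial v_a/\partial x_b\not\equiv0$ implies $b\preceq a$, and likewise for $w$. Since $X$ and $\Theta$ are products of connected sets, $v$ and $w$ have the stated pattern. Lemma 5(1) identifies the graphs. Under (1), the pattern is disentanglement. This proves Theorem 2(2).

**Step 4: smooth models.** Let the criterion be witnessed everywhere, and take a sparsest model. Fix $x\in X$ and a matching $\sigma$ at $x$. Suppose that $\partial v_{\sigma(a)}/\partial x_b(x)\ne0$ for some $b\ne a$. On a neighbourhood $O$ of $x$, this block stays non-zero and $\sigma$ stays a matching. The witnessing transitions for $O$ then contradict Lemma 5(2) or 5(3).

So $Dv(x)$ has exactly one non-zero block in each block row and block column. The resulting permutation is locally constant, hence constant on $X$. Each $v_{\sigma(a)}$ is therefore a function of $x_a$ alone. It is an injective local diffeomorphism, because $v$ is. The same argument applies to $w$. This proves Theorem 2(3).

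**Step 5: a single regime.** Under the support conditions of Theorem 1, criterion (1) is witnessed everywhere. Steps 1, 2 and 4, with Lemma 5(1), complete the proof. ∎

### B.4 Proof of Propositions 1 and 2

*Proposition 1.* Fix $z$. In case 1, the derivatives of the laws up to order $r$ at $z$ are an invertible affine function of the added coefficients. In case 2, they have a non-degenerate Gaussian distribution, because the kernel has a positive spectral density. In both cases $\Delta(z)\ne0$ outside a null set of laws, and Fubini's theorem gives Assumption 2.

For case 3, polynomial laws with $\Delta\not\equiv0$ are dense, by case 1 and polynomial approximation. For such laws, $\Delta(z)$ or one of its derivatives is a non-zero constant. After a small perturbation, that function remains non-zero on the bounded regime. Then no zero of $\Delta$ there is flat, and Lemma 1 applies. ∎

*Proposition 2.* Almost surely, the empirical measures $\mu_T$ converge weakly to $\mu$ on $\bigcup_lR_l$. Almost surely also, a fixed sparsest model in $\mathfrak M$ has zero empirical error, and its empirical cost tends to the minimum $\mathcal L^*$.

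Let $\mathsf m_T$ minimise (3). Comparison with that model shows that the empirical error of $\mathsf m_T$ tends to zero, and that its empirical cost has upper limit at most $\mathcal L^*$.

Suppose $\mathsf m_T\to\mathsf m$ along a subsequence. Then the product of the point mass at $\mathsf m_T$ with $\mu_T$ converges weakly to the product of the point mass at $\mathsf m$ with $\mu$. The squared error and the cost are non-negative and jointly lower semicontinuous in the model and $z$. By the portmanteau theorem, $\mathsf m$ has zero expected error and cost at most $\mathcal L^*$. ∎

## Appendix C. Proof of Theorem 3

Write (4) as $x'=h(x^0)-x^1$. Then $Dh(x)=J(H(x))$ for an affine matrix function $J$ with $J(0)=2I$. Every minor considered below is a polynomial in $H$ of degree at most $n$. If $m=1$ it is multilinear, since each entry of $H$ multiplies a matrix of rank one. By hypothesis and analyticity, a minor that is non-zero as a polynomial is non-zero at $H(x)$ for almost every $x$. In particular, $Dh$ is invertible almost everywhere.

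**Step 1: missing edges are identities.** Let $A_i$ be the block rows of $Dv$, and $B_j$ the block columns of $(Dv)^{-1}$. By Lemma 1, the blocks of $D\hat f$ are $\mu$-almost everywhere

$$A_i(x')\,Dh(x^0)\,B_j(x^0)\qquad\text{and}\qquad-A_i(x')\,B_j(x^1).$$

Both $(x',x^0)$ and $(x',x^1)$ have densities. So each block either vanishes identically on $X\times X$ or is almost surely non-zero.

Fix a slot $j$, and let $I_s$ be the set of slots that read $j$ at lag $s$. Fix any $\bar x\in X$, and put

$$U_s=\bigcap_{i\notin I_s}\ker A_i(\bar x),\qquad \dim U_s=m|I_s|.$$

Let $C(H):U_1\to\mathbb R^n/U_0$ be the map induced by $J(H)$. For every $x$, the $m$ independent columns of $B_j(x)$ lie in $U_1$ and in the kernel of $C(H(x))$.

**Step 2: a point of maximal rank.** Let $S_j$ be the set of objects whose block in $B_j$ is not identically zero. Choose $x$ at which all these blocks are non-zero and $C(H(x))$ has the largest rank attained by any value of $H$.

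Let $Y$ be a column of $B_j(x)$. Let $A$ be a covector that annihilates $U_0$ and the image of $C(H(x))$. Then $A^\top\dot JY=0$ for every direction $\dot J$ of the affine family $J$, since otherwise the rank would increase in that direction. So, for every symmetric matrix $\Sigma$, every object $a$ and every edge $a\sim b$,

$$A_a^\top\Sigma\,Y_a=0,\qquad (A_a/M_a-A_b/M_b)^\top\Sigma\,(Y_a-Y_b)=0.$$

In each identity one of the two vectors must vanish. The argument for (C3) now shows that $A_a=0$ for all $a\in\mathrm{Nb}(S_j)=\bigcup_{b\in S_j}\mathrm{Nb}(b)$.

**Step 3: counting.** The covectors $A$ form a space of dimension

$$n-m|I_0|-\operatorname{rank}C(H(x))\ \ge\ n-m|I_0|-m|I_1|+m.$$

By Step 2, this dimension is at most $n-m|\mathrm{Nb}(S_j)|$. Hence

$$|I_0|+|I_1|\ge|\mathrm{Nb}(S_j)|+1.$$

Hall's theorem lets us relabel the slots so that $j\in S_j$. Summing over $j$ gives the lower bound, and the true model has no more edges than this.

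Equality forces $\mathrm{Nb}(b)\subseteq\mathrm{Nb}(j)$ for every $b\in S_j$. If no closed neighbourhood contains another, then $S_j=\{j\}$. So $Dv$ is block diagonal and the model is disentangled.

**Step 4: genericity.** The hypothesis asks that finitely many monomials in $H(x)$ be linearly independent. For polynomial potentials of bounded degree, this is a Zariski-open condition on the coefficients, so one example suffices.

Choose $p\in\mathbb R^n$ whose blocks are non-zero and distinct. Along the line $x=tp$, each Hessian can be prescribed as any symmetric matrix of polynomials in $t$. To do so, use a potential $V_0(t)+V_1(t)^\top y+\frac12y^\top V_2(t)y$, where $y$ denotes linear coordinates transverse to the line. Make the $i$-th entry of $H(tp)$ equal to $t^{(n+1)^i}$. Distinct monomials of degree at most $n$ then become distinct powers of $t$. ∎

## Appendix D. Discussion of the Parameter Code

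Definition 1 requires the code $w$ to depend on $\theta$ alone. This holds if trajectories of the same system share their code. It also holds if the code is a continuous function of $z$ that is constant along trajectories, and each system has a dense orbit or a globally attracting equilibrium.

Baumgartner et al. (2026, Lemma 1) derive this property from path connectedness. We assume it instead, because path connectedness does not exclude conserved quantities. Under $x'=\theta-x$, any state can reach any other in one step. Yet the code $\theta+\frac12\cos(2x-\theta)$ is constant along trajectories, determines $\theta$ given $x$, and varies with $x$. The issue does not arise for a single fixed system.
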